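\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,bm,natbib}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\bm{1}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textsc{Limit Distribution of Adaptive Random Bandwidth Estimators in Ergodic CAViaR Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent \citet{HS} proposed the \textit{adaptive random bandwidth} (ARB) estimator for the density-weighted matrix in the asymptotic covariance of CAViaR estimators. Their main result is its consistency. We derive its limit distribution, jointly with that of the parameter estimator. The theorem covers a class of kernel estimators that also contains Powell's. It holds for every bandwidth order $a_T\to0$ with $Ta_T\to\infty$, a range that cannot be enlarged, and it needs no mixing condition: stationarity and ergodicity suffice. The existing limit theory for time series is for linear models under mixing and requires $\sqrt T a_T/\log T\to\infty$, which excludes ARB. For the original ARB estimator the rate is $T^{1/4}$ and the variance is explicit.
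\end{abstract}

\section{Introduction}

The value at risk of a portfolio is, up to sign, a conditional quantile of its return. The CAViaR models of \citet{EM} describe this quantile by a recursion and leave the rest of the conditional distribution unspecified. Standard errors and Wald tests nevertheless depend on that distribution, through a matrix $D$ in which each observation is weighted by its conditional density at the quantile.

The usual estimator of $D$ applies a kernel to the fitted residuals. \citet{HS} replace the choice of a bandwidth by Gaussian perturbations of the parameter estimate, of size $T^{-1/2}$ in a sample of length $T$. They call this the \textit{adaptive random bandwidth} (ARB) method. Their main theorem states that the resulting estimator of $D$ is consistent. It gives no rate and no limit distribution.

The obstacle to going further is the estimation error in the residuals. If the bandwidth is much larger than $T^{-1/2}$, the residuals can be replaced by the true errors, as in \citet{Kato}. At the ARB scale the estimation error is as large as the kernel window. Below that scale it moves the window to a different set of observations, selected by the whole sample. In a dynamic model one cannot remove this selection by conditioning on the regressors, because they are functions of the same errors.

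This paper shows that the selection has no first-order effect. For every bandwidth order $a_T\to0$ with $Ta_T\to\infty$, the estimator of $D$ is asymptotically normal at rate $\sqrt{Ta_T}$ and asymptotically independent of the parameter estimator. The quantile may be nonlinear in the parameters and depend on the infinite past, and the data need not be mixing. The proof randomizes the estimator obtained from all but the last few observations. An entropy bound shows that the randomized point behaves like a nonrandom one. We then show that the last few observations themselves supply this randomization.

Section~\ref{sec:model} describes the model and the assumptions. Section~\ref{sec:main} reviews earlier results and states ours. Section~\ref{sec:example} uses the location model to illustrate the variance formula and to show that the bandwidth condition is sharp. Section~\ref{sec:concl} concludes, and the proofs are in Appendix~\ref{sec:proofs}.

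\section{The CAViaR model}\label{sec:model}

Let $\F_t$ be the $\sigma$-algebra generated by the observations $(y_i,\bm x_i)$, $i\le t$. Fix $\tau\in(0,1)$. The $\tau$-th quantile of $y_t$ given $\F_{t-1}$ is $f_t(\beta^o)$, with $\beta^o\in\mathbb R^d$. The generic specification is
\begin{equation}\label{eq:caviar}
f_t(\beta)=\beta_0+\sum_{i=1}^{p_1}\beta_if_{t-i}(\beta)+\sum_{i=1}^{p_2}\beta_{p_1+i}\,l(\bm x_{t-i}),
\end{equation}
and $f_t$ denotes the stationary solution of the recursion. Put
\[
\epsilon_t=y_t-f_t(\beta^o),\qquad \psi_t=\tau-\one\{\epsilon_t\le0\},\qquad g_t=\nabla f_t(\beta^o),
\]
where gradients are column vectors. We do not use the form \eqref{eq:caviar}, only the following conditions.

\begin{itemize}
\item[(A1)] The process $\{(y_t,\bm x_t)\}_{t\in\mathbb Z}$ is strictly stationary and ergodic, and $f_t(\beta)$ is a time-invariant measurable function of $\beta$ and the observations before $t$.
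\item[(A2)] On a closed ball about $\beta^o$, $f_t$ is three times continuously differentiable. Let $G_t$ be one plus the supremum there of the operator norms of its first three derivatives. Then $\E G_t^m<\infty$ for some $m>3$. Also $\|g_t\|\ge c_0$ for a constant $c_0>0$.
\item[(A3)] Given $\F_{t-1}$, $\epsilon_t$ has a density $h_t$ with $\int_{-\infty}^0h_t=\tau$. It is bounded and Lipschitz, with nonrandom constants. The matrix $D=\E[h_t(0)g_tg_t']$ is nonsingular.
\end{itemize}

In model \eqref{eq:caviar}, (A2) holds if $\E|l(\bm x_t)|^m<\infty$ and $1-\sum_{i=1}^{p_1}\beta_i^oz^i$ has no zero with $|z|\le1$. In that case $f_t$ and its derivatives are constants plus moving averages of $l(\bm x_t)$ whose weights decay geometrically, uniformly near $\beta^o$. The first coordinate of $g_t$ is the nonzero constant $(1-\sum_{i=1}^{p_1}\beta_i^o)^{-1}$.

These conditions are not literally those of \citet{EM}. In particular, we use a third derivative and a lower bound on $\|g_t\|$. On the other hand the gradient may be unbounded, whereas the proofs of \citet{HS} take it to be bounded.

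\section{Limit theory for CAViaR covariance matrix estimation}\label{sec:main}

\subsection{Asymptotics of the parameter estimator}

Let $\rho_\tau(e)=e(\tau-\one\{e<0\})$. Like \citet{HS}, we start from the first-order theory of \citet{EM}, whose proof of asymptotic normality gives the expansion below.

\begin{itemize}
\item[(A4)] The estimator $\wh\beta=\wh\beta_T$ is $\F_T$-measurable. With probability tending to one it is a local minimizer of $\sum_{t=1}^T\rho_\tau(y_t-f_t(\beta))$, and
\[
\sqrt T(\wh\beta-\beta^o)=D^{-1}T^{-1/2}\sum_{t=1}^T\psi_tg_t+o_p(1).
\]
\end{itemize}
Thus $\sqrt T(\wh\beta-\beta^o)\Rightarrow N(0,\Sigma)$, where $\Sigma=D^{-1}AD^{-1}$ and $A=\tau(1-\tau)\E[g_tg_t']$. Write $\wh\epsilon_t=y_t-f_t(\wh\beta)$ and $\wh g_t=\nabla f_t(\wh\beta)$. The matrix $\wh A_T=\tau(1-\tau)T^{-1}\sum_t\wh g_t\wh g_t'$ is consistent for $A$, so the problem is to estimate $D$.

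\subsection{Existing results on covariance matrix estimation}

We consider the estimators
\begin{equation}\label{eq:Dhat}
\wh D_T=\frac1T\sum_{t=1}^T\wh h_t\,\wh g_t\wh g_t',\qquad
\wh h_t=\frac1{a_T\wh s_t}K\Big(\frac{\wh\epsilon_t}{a_T\wh s_t}\Big),\qquad \wh s_t=s(\wh g_t,\wh V),
\end{equation}
where $a_T>0$ is nonrandom. Following \citet{HS}, we set $\wh h_t=0$ at the $d$ smallest absolute residuals. There are two choices of scale:
\begin{itemize}
\item the \textit{adaptive scale} $s(g,V)=(g'Vg)^{1/2}$, with $V$ a positive definite matrix;
\item the \textit{constant scale} $s(g,V)=V$, with $V$ a positive number.
\end{itemize}

The constant scale with the uniform kernel is the estimator of \citet{Powell}. \citet{EM} prove its consistency when $\sqrt Ta_T\to\infty$, and \citet{PZC} extend this to models for expected shortfall. For independent data, \citet{HMN} obtain consistency of such finite-difference estimators when $Ta_T/\log T\to\infty$.

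The result closest to ours is that of \citet{Kato}. He proves asymptotic normality of Powell's estimator in linear models, for independent or mixing data, when $\sqrt Ta_T/\log T\to\infty$. \citet{HL} treat two-way clustered data under the analogous bandwidth condition.

The ARB estimator uses the adaptive scale and $a_T=T^{-1/2}$. Given the data, draw $\xi_1,\dots,\xi_n$ independently from $N(0,\wh V)$ and put
\begin{equation}\label{eq:sim}
\wh h_t^{(n)}=\frac1n\sum_{i=1}^n\frac{\one\{\wh\epsilon_t\le a_T\wh g_t'\xi_i\}-\one\{\wh\epsilon_t\le0\}}{a_T\wh g_t'\xi_i},
\end{equation}
with the same trimming. As \citet{HS} compute, the mean of \eqref{eq:sim} over the draws is $\wh h_t$ with the kernel
\[
K^{arb}(z)=\int_{|z|}^\infty\frac{\phi(x)}x\,dx,
\]
where $\phi$ is the standard normal density. This is their analytic ARB estimator. Its kernel has a logarithmic singularity at zero, and its bandwidth is outside Kato's range. Related devices are the induced smoothing of \citet{BW} and the tuning-free Jacobian estimator of \citet{Zhu}.

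The consistency argument of \citet{HS} integrates over $y_t$ with $\wh\beta$ held fixed. Accounting for the dependence between the two is the main task here, and we do not use their consistency result.

\subsection{Limit distribution under the minimal bandwidth condition}

\begin{itemize}
\item[(A5)] $K$ is an even probability density, nonincreasing on $[0,\infty)$, and for $z\ne0$
\[
K(z)\le C\big(1+\log^+(1/|z|)\big)e^{-|z|}.
\]
Moreover $\wh V\overset p\to V$ for a nonrandom positive (definite) $V$. For the constant scale, (A2) holds with $m>5$.
\end{itemize}
The uniform, Gaussian and ARB kernels all qualify. No rate is required of $\wh V$. Define
\[
\bar D_T=\frac1T\sum_{t=1}^Th_t(0)g_tg_t',\qquad
\bar D_T^K=\frac1T\sum_{t=1}^Tg_tg_t'\int K(z)\,h_t\big(a_Ts(g_t,\wh V)z\big)\,dz .
\]
The smoothing bias $\bar D_T^K-\bar D_T$ is $O_p(a_T)$ by (A3), and $\bar D_T\to D$ by the ergodic theorem.

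\begin{theorem}[Joint limit distribution]\label{thm:main}
Assume (A1)--(A5). If $a_T\to0$ and $Ta_T\to\infty$, then
\[
\begin{pmatrix}\sqrt T(\wh\beta-\beta^o)\\ \sqrt{Ta_T}\,\vect(\wh D_T-\bar D_T^K)\end{pmatrix}
\Rightarrow N\left(0,\begin{pmatrix}\Sigma&0\\0&\Omega\end{pmatrix}\right),
\]
where
\[
\Omega=\Big(\int K^2\Big)\,\E\left[\frac{h_t(0)}{s(g_t,V)}\vect(g_tg_t')\vect(g_tg_t')'\right].
\]
In particular $\wh D_T\overset p\to D$. If $K$ is bounded, the same holds without trimming.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

When $Ta_T^3\to0$, the centering may be replaced by $\bar D_T$. It may then be replaced by $D$ whenever $\bar D_T-D=o_p((Ta_T)^{-1/2})$, for example when this ordinary sample mean converges at rate $\sqrt T$. Ergodicity alone gives no rate for that mean, which is why the centering in the theorem is random.

The next corollary covers the procedure of \citet{HS}, including their practice of updating $\wh V$ to $\wh\Sigma=\wh D_T^{-1}\wh A_T\wh D_T^{-1}$ and recomputing.

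\begin{corollary}\label{cor:arb}
Assume (A1)--(A4). Let $\wh D_T^{arb}$ be the analytic ARB estimator with $a_T=T^{-1/2}$, started from a fixed positive definite $V_0$ and updated a fixed number of times. Then
\[
T^{1/4}\vect(\wh D_T^{arb}-\bar D_T)\Rightarrow N(0,\Omega),\qquad
\int (K^{arb})^2=\sqrt{\frac2\pi}\,\log(1+\sqrt2),
\]
asymptotically independently of $\sqrt T(\wh\beta-\beta^o)$. Here $V=V_0$ if there is no update and $V=\Sigma$ otherwise. For every estimator in Theorem~\ref{thm:main}, Wald statistics for linear restrictions based on $\wh\Sigma$ have their usual chi-squared null limits.
\end{corollary}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

Because Theorem~\ref{thm:main} allows bandwidths far below the ARB scale, it also controls the small denominators in \eqref{eq:sim}.

\begin{corollary}\label{cor:sim}
Under the conditions of Theorem~\ref{thm:main}, with the adaptive scale and $K=K^{arb}$, let $\wh D_T^{(n)}$ be computed from \eqref{eq:sim} with $n=n_T$ draws. Then
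\[
\wh D_T^{(n)}-\wh D_T=O_p\big(n^{-1/3}+(Ta_T)^{-3/4}\big).
\]
Hence $\wh D_T^{(n)}$ is consistent if $n\to\infty$, and it has the limit distribution of Theorem~\ref{thm:main} if $n/(Ta_T)^{3/2}\to\infty$.
\end{corollary}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

\section{The location model}\label{sec:example}

Let $f_t(\beta)=\beta$, let the $\epsilon_t$ be independent with a common density $h$ satisfying (A3), and let $\wh\beta$ be the $\lceil T\tau\rceil$-th order statistic. Then $\bar D_T=D=h(0)$ and $\Sigma=\tau(1-\tau)/h(0)^2$. After at least one update, Corollary~\ref{cor:arb} gives
\[
\big(T\tau(1-\tau)\big)^{1/4}\big(\wh D_T^{arb}/D-1\big)\Rightarrow N\big(0,\sqrt{2/\pi}\log(1+\sqrt2)\big).
\]
Take $\tau=0.05$ and $T=2047$, the values in the empirical study of \citet{HS}. In this model the ARB standard error then has an asymptotic relative standard deviation of about $27\%$.

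The same model shows that the bandwidth condition cannot be weakened, even for consistency.

\begin{proposition}\label{prop:sharp}
In the location model, let $K$ satisfy (A5) and let $\wh V=1$. If $\liminf Ta_T<\infty$, then $\wh D_T$ does not converge to $D$ in probability.
\end{proposition}
\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}

\section{Conclusions}\label{sec:concl}

In stationary ergodic CAViaR models, kernel estimators of $D$ are asymptotically normal as soon as the number of residuals in the shrinking window diverges. This turns the consistency theorem for ARB into an exact first-order description of its sampling error, and it extends the limit theory of Powell's estimator to the full range of bandwidths. We have not studied the higher-order accuracy of Wald tests, and the number of draws in Corollary~\ref{cor:sim} is not claimed to be minimal.

\begin{appendices}
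\section{Proofs}\label{sec:proofs}

\subsection{Conventions and standard tools}

Write $a=a_T$, $N=Ta$ and $R=T^{-1/2}/a$, so that $NR=\sqrt T$. Case distinctions between sequences are justified by passing to subsequences. In particular, either $R$ is bounded or $R\to\infty$. The letters $c,C$ denote positive constants, and ``w.h.p.'' means with probability tending to one. Put
\[
\wh\theta=\wh\beta-\beta^o,\quad \Delta_t(\theta)=f_t(\beta^o+\theta)-f_t(\beta^o),\quad g_t(\theta)=\nabla f_t(\beta^o+\theta),\quad \gamma_t=\|g_t\|.
\]
Since $m>3$, w.h.p.\ $\max_{t\le T}G_t\le T^{1/3}$. Except in Lemma~\ref{lem:gauss}, sums are tacitly restricted to those $t$ with $G_t\le T^{1/3}$, which is a predictable restriction. All values of $\theta$ that occur lie w.h.p.\ in the ball $\|\theta\|\le T^{-2/5}$, and estimates are made there. On this ball, for large $T$,
\begin{equation}\label{eq:grad}
\|g_t(\theta)-g_t\|\le T^{-1/15}\le\gamma_t/2 .
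\end{equation}

We use the following known facts.
\begin{itemize}
\item[(F1)] A sum of nonnegative adapted variables is $O_p(c_T)$, or $o_p(c_T)$, if its compensator is. A martingale starting at zero is $O_p(c_T^{1/2})$ if its predictable variation is $O_p(c_T)$ \citep{Lenglart}.
\item[(F2)] A martingale $M$ starting at zero, with increments bounded by $c$, satisfies $P(|M|\ge x,\langle M\rangle\le v)\le2\exp\{-x^2/(2v+2cx)\}$ \citep{Freedman}.
\item[(F3)] A martingale array satisfying the conditional Lindeberg condition, whose predictable variation converges in probability to a constant matrix, is asymptotically centered normal with that covariance \citep[Section~3.2]{HH}.
\item[(F4)] If random convex functions converge pointwise in probability to $\frac12v'Dv$, they converge uniformly on compact sets in probability, and their subgradients converge in the same sense to $Dv$ (\citealp{Pollard}; \citealp[Theorem~24.5]{Rock}).
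\item[(F5)] Let $\varphi_v$ be the $N(0,vI)$ density. On $\mathbb R\times\mathbb R^d$, the operator
\[
(\mathcal RF)(v,\cdot)=\int_{-\infty}^v\partial_\mu\partial_\nu\,\varphi_{v-y}*F(y,\cdot)\,dy
\]
is of weak type $(1,1)$: the set $\{|\mathcal RF|>z\}$ has measure at most $C\|F\|_1/z$. This is the Calder\'on--Zygmund theorem for the parabolic metric \citep[Chapter~I, \S5]{Stein}. It applies because the Fourier multiplier is bounded and the kernel is smooth off the origin and parabolically homogeneous of degree $-d-2$.
\end{itemize}

\subsection{Gaussian approximation of the score}

Let $M_j=\sum_{t=1}^j\psi_tg_t$. Pointwise local limit theorems can fail for stationary ergodic martingales \citep{EV}. The following weak substitute is enough for us. Its proof combines a weak-type estimate with positivity, a device taken from \citet{Allard} and \citet{DR}.

\begin{lemma}\label{lem:gauss}
Let $J,\ell\to\infty$ with $\ell=o(J)$. There are nonrandom integers $j\in[J/2,J]$ and, on an extended probability space, vectors $W\sim N(0,jA)$ independent of $\F_0$, such that $M_j-W=O_p(\sqrt\ell)$.
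\end{lemma}
\begin{proof}
Since $D$ is nonsingular, so is $A$, and we may assume $A=I$. Let $b=\lceil\sqrt\ell\,\rceil$ and $Y_i=M_{(i+1)b}-M_{ib}$. Define
\begin{align*}
u_i(x)&=\E[\varphi_\ell(x-M_{ib})\mid\F_0],\\
B_i(x)&=\frac1b\,\E\Big[Y_iY_i'\int_0^12(1-y)\varphi_\ell(x-M_{ib}-yY_i)\,dy\Bigm|\F_0\Big].
\end{align*}
Taylor's formula and $\E[Y_i\mid\F_{ib}]=0$ give $u_{i+1}-u_i=\frac b2\sum_{\mu,\nu}\partial_\mu\partial_\nu B_i^{\mu\nu}$.

We have $\|\varphi_\ell(\cdot-y)-\varphi_\ell\|_1\le\|y\|/\sqrt\ell$, and $\E\|Y_i\|^3\le Cb^{3/2}$ by Burkholder's inequality. Since martingale differences are conditionally orthogonal, uniformly in $i$,
\[
\E\|B_i-u_iI\|_1+\E\|u_{i+1}-u_i\|_1
\le C\,\E\Big\|\frac1b\sum_{t=1}^b\psi_t^2g_tg_t'-I\Big\|+C\sqrt{b/\ell}=:\varepsilon .
\]
The $L^1$ ergodic theorem shows that $\varepsilon\to0$.

Let $u(v,\cdot)$ be piecewise linear in $v$, with $u(ib,\cdot)=u_i$. For $ib\le v<(i+1)b$ and $v\le J$ put $F(v,\cdot)=\frac12(B_i-u(v,\cdot)I)$, and put $F=0$ for $v\notin[0,J]$. On $[0,J]$,
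\[
\partial_vu-\tfrac12\sum_\mu\partial_\mu^2u=\sum_{\mu,\nu}\partial_\mu\partial_\nu F^{\mu\nu},\qquad u(0,\cdot)=\varphi_\ell,\qquad \E\|F\|_1\le CJ\varepsilon .
\]
Almost surely, these functions have bounded integrable $x$-derivatives of all orders. Duhamel's formula and (F5) therefore show that the set
\[
\big\{(v,x):0\le v\le J,\ |u(v,x)-\varphi_{\ell+v}(x)|>\sqrt\varepsilon\,J^{-d/2}\big\}
\]
has expected measure at most $C\sqrt\varepsilon\,J^{1+d/2}$.

Both $u(v,\cdot)$ and $\varphi_{\ell+v}$ are probability densities, so their $L^1$ distance is $2\int(\varphi_{\ell+v}-u)^+$. Split this integral between the region $\|x\|>L\sqrt J$, the set above, and the remainder. As $\varphi_{\ell+v}\le CJ^{-d/2}$ for $v\ge3J/4$,
\[
\frac4J\int_{3J/4}^J\E\|u(v,\cdot)-\varphi_{\ell+v}\|_1\,dv\le C\big(L^{-2}+\sqrt\varepsilon+L^d\sqrt\varepsilon\big).
\]
Since $L$ is arbitrary, the left side tends to zero. Choose $v$ at which the integrand is at most its average, and round it down to a multiple $j$ of $b$. Then $\E\|u(j,\cdot)-\varphi_j\|_1\to0$, because $\ell+b=o(J)$.

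Finally, $u(j,\cdot)$ is the density, given $\F_0$, of $M_j$ plus an independent $N(0,\ell I)$ vector. A maximal coupling conditional on $\F_0$ makes this sum equal w.h.p.\ to a vector $W$ with conditional density $\varphi_j$.
\end{proof}

\subsection{A randomized estimator}\label{sec:rand}

In this subsection $R\to\infty$. Set
\[
\ell=\sqrt N+N/\log R,\qquad J=N\sqrt T/\log^2R,
\]
and take $j$ from Lemma~\ref{lem:gauss}. Put $T_0=T-j$, $r_1=\ell/T$ and $r_2=\sqrt j/T$. Then $r_2\asymp a\sqrt R/\log R$, and
\begin{equation}\label{eq:scales}
\begin{gathered}
T^{-1}\ll r_1\ll a\ll r_2\ll T^{-1/2},\qquad j=o(T),\qquad j/\sqrt T=o(\ell),\\
jr_2=O(N/\sqrt R),\qquad Tr_2\ge T^{1/4}/\log T\quad\text{for large }T.
\end{gathered}
\end{equation}

Let $\wh\theta_0=\wh\beta_{T_0}-\beta^o$. Let $\theta_0$ be the point of $a\mathbb Z^d$ nearest to $\wh\theta_0$ if $\|\wh\theta_0\|\le T^{-1/2}\log R$, and zero otherwise. With $\zeta\sim N(0,\Sigma)$ independent of the data, define
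\[
\check\theta=\theta_0+r_2\zeta,\qquad \mathcal H_t=\F_t\vee\sigma(\theta_0,\zeta).
\]
Note that $\sqrt T\check\theta\Rightarrow N(0,\Sigma)$ by (A4).

As $\theta_0$ takes finitely many values, $\epsilon_t$ has a density $q_t$ given $\mathcal H_{t-1}$, and $q_t$ does not depend on $\zeta$. Call $t\le T_0$ \textit{exceptional} if $q_t(\epsilon_t)>4h_t(\epsilon_t)$. Put $\bar q_t=q_t\one\{q_t\le4h_t\}$ and $\eta_t=(\sqrt{q_t}-\sqrt{h_t})^2$. Checking the cases $q_t\le4h_t$ and $q_t>4h_t$ gives
\begin{equation}\label{eq:q}
\bar q_t\le4h_t,\qquad|\bar q_t-h_t|\le3\sqrt{h_t\eta_t},\qquad q_t-\bar q_t\le4\eta_t .
\end{equation}
The next lemma bounds the effect of a data-dependent choice by its entropy, in the spirit of \citet{RZ}.

\begin{lemma}\label{lem:entropy}
Let $\chi_t(e)=\{1+|e-\Delta_t(\check\theta)|/(a\gamma_t)\}^{-2}$. Then
\[
\sum_{t\le T_0}\int\eta_t=O_p(\log R),\qquad \mathcal E:=\sum_{t\le T_0}\int\chi_t\eta_t=o_p(R^{-1/4}).
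\]
\end{lemma}
\begin{proof}
We have $\int\eta_t\le\int q_t\log(q_t/h_t)$. The expectation of the right side is the mutual information of $\theta_0$ and $\epsilon_t$ given $\F_{t-1}$. It is at most $\mathsf H(\theta_0\mid\F_{t-1})-\mathsf H(\theta_0\mid\F_t)$, where $\mathsf H$ is Shannon entropy. Since $\theta_0$ takes at most $(CR\log R)^d$ values, summing gives $\E\sum_t\int\eta_t\le C\log R$.

Now condition on the data and on the component of $\zeta$ orthogonal to $g_t$. The remaining component has a density bounded by $C$. By \eqref{eq:grad}, $\Delta_t$ increases at rate at least $\gamma_t/2$ in that direction. So, on the event $\|\check\theta\|\le T^{-2/5}$, the variable $\Delta_t(\check\theta)$ has a subdensity bounded by $C/(r_2\gamma_t)$. The mean over $\zeta$ of $\chi_t(e)$ on this event is then at most $Ca/r_2$, for every $e$. Hence $\mathcal E=O_p((a/r_2)\log R)=O_p(R^{-1/2}\log^2R)$.
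\end{proof}

\subsection{The kernel process}

Fix a $d\times d$ matrix $\Lambda$ and put $w(g,U)=g'\Lambda g/s(g,U)$. Let $k=1$ for the adaptive scale and $k=2$ for the constant scale. Then $m>2k+1$, and $|w(g,U)|\le C\|g\|^k$ for $U$ near $V$. Let $K_N=\min\{K,K(1/N)\}$, which is $O(\log N)$. For a set $\mathcal T$ of times define
\begin{align*}
X_t(e;\theta,U)&=w(g_t(\theta),U)\,K_N\Big(\frac{e-\Delta_t(\theta)}{a\,s(g_t(\theta),U)}\Big),\\
Z_{\mathcal T}(\theta,U)&=N^{-1/2}\sum_{t\in\mathcal T}\Big\{X_t(\epsilon_t;\theta,U)-\int X_t(e;\theta,U)h_t(e)\,de\Big\}.
\end{align*}
Put $\sigma^2=\vect(\Lambda)'\Omega\vect(\Lambda)$. We study $\theta=x+b\vartheta$ in three settings.
\[
\begin{array}{llllll}
\text{(I)}&R\text{ bounded},&\mathcal T=\{1,\dots,T\},&x=0,&b=T^{-1/2},&\text{filtration }\F_t;\\
\text{(II)}&R\to\infty,&\mathcal T=\{1,\dots,T_0\},&x=\check\theta,&b=a,&\text{filtration }\mathcal H_t;\\
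\text{(III)}&R\to\infty,&\mathcal T=\{T_0+1,\dots,T\},&x=\theta_0,&b=r_2,&\text{filtration }\F_t.
\end{array}
\]
In each setting $x$ is measurable at the initial time, $b\le T^{-1/2}$, and $\bar a=a+b$ satisfies $|\mathcal T|\bar a=O(N)$. In (I) and (III) we put $\bar q_t=h_t$, and no time is exceptional. Let $\lambda=(\vartheta,U)$ range over a box $\mathcal C$, the product of any fixed cube and a small cube about $V$.

\begin{lemma}\label{lem:process}
The following hold in each setting.
\begin{itemize}
\item[(a)] $Z_{\mathcal T}(x+b\vartheta,U)$ is asymptotically equicontinuous in probability on $\mathcal C$.
\item[(b)] For fixed $\vartheta$, $Z_{\mathcal T}(x+b\vartheta,V)$ is $o_p(1)$ in (III). In (I) and (II) it converges to $N(0,\sigma^2)$, asymptotically independently of $\sqrt T\wh\theta$ in (I) and of $\sqrt T\check\theta$ in (II).
\item[(c)] For a constant $C_1$, let $I_t(e;\vartheta)=\gamma_t^k\one\{|e-\Delta_t(x+b\vartheta)|\le C_1a\gamma_t/N\}$. For some $\kappa>0$,
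\[
\sup_{\lambda}\max_{t\in\mathcal T}|X_t(\epsilon_t;x+b\vartheta,U)|+\sup_\vartheta\sum_{t\in\mathcal T}I_t(\epsilon_t;\vartheta)=O_p(N^{1/2-\kappa}).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $X_t(e;\lambda)=X_t(e;x+b\vartheta,U)$ and $u_t(e)=|e-\Delta_t(x)|/(\bar a\gamma_t)$.

\textit{Step 1: bounds for one summand.} By \eqref{eq:grad} and $\gamma_t\ge c_0$, the bandwidth $as$ is at most $Ca\gamma_t$. Since $G_tb\le1$, the weight $w$, the center $\Delta_t$ and the bandwidth are Lipschitz in $\lambda$, with constants $C\gamma_t^k$, $Cb\gamma_t$ and $Ca\gamma_t$. Therefore, uniformly on $\mathcal C$,
\begin{gather}
|X_t|/\log N+I_t\le C\gamma_t^k\exp(-cu_t),\qquad \int X_t^2(1+u_t)^2\,de\le Ca\gamma_t^{2k+1},\label{eq:env}\\
\int\{X_t(e;\lambda)-X_t(e;\tilde\lambda)\}^2\,de\le C\bar a\gamma_t^{2k+1}\|\lambda-\tilde\lambda\|^{1/2}.\label{eq:incr}
\end{gather}
Here \eqref{eq:env} follows directly from (A5). For \eqref{eq:incr}, write $K_N(z)=\int_0^{K(1/N)}\one\{|z|\le z_y\}\,dy$ almost everywhere, where $2z_y$ is the length of $\{K>y\}$. By (A5), $\int_0^\infty(z_y+z_y^2)^{1/4}dy<\infty$. With $\delta=\|\lambda-\tilde\lambda\|$, the two intervals of values of $e$ at level $y$ have a symmetric difference of length at most
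\[
C\bar a\gamma_t\min\{z_y,(1+z_y)\delta\}\le C\bar a\gamma_t(z_y+z_y^2)^{1/2}\delta^{1/2}.
\]
Minkowski's inequality and the Lipschitz bound on $w$ give \eqref{eq:incr}.

For a cell in $\mathcal C$ of diameter $O(1/N)$, let $O_t(e)$ be the oscillation of $X_t(e;\cdot)$ over the cell plus the supremum of $I_t(e;\cdot)$ over it. Then
\begin{equation}\label{eq:osc}
\int O_t\,de\le C\bar a\gamma_t^{k+1}(\log N)/N .
\end{equation}
To see this, suppose the center stays within $\delta$ of $e_0$ and the bandwidth stays in $[s_-,s_+]$. The kernel factor then lies between $K_N((|e-e_0|+\delta)/s_-)$ and $K_N((|e-e_0|-\delta)^+/s_+)$. The integrals of these two functions differ by at most $s_+-s_-+4\delta K_N(0)$.

\textit{Step 2: discarded times.} Choose $\alpha,\kappa>0$ with
\[
k\alpha\le\tfrac12-3\kappa,\qquad(m-k-1)\alpha\ge\tfrac12+3\kappa,
\]
which is possible because $m>2k+1$. Discard $t$ if it is exceptional or if $\gamma_t>N^\alpha$. We claim that
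\begin{equation}\label{eq:disc}
\sum_{t\ \mathrm{discarded}}\gamma_t^k\exp(-cu_t(\epsilon_t))=O_p(N^{1/2-2\kappa}).
\end{equation}
By (A2),
\begin{equation}\label{eq:big}
\E\sum_{t\in\mathcal T}\bar a\gamma_t^{k+1}\one\{\gamma_t>N^\alpha\}\le CN^{1/2-3\kappa}.
\end{equation}
Together with (F1) and $\bar q_t\le4h_t$, this handles the discarded times that are not exceptional.

Exceptional times occur only in (II). By \eqref{eq:q}, (F1) and Lemma~\ref{lem:entropy}, the sum of $\chi_t(\epsilon_t)$ over them is $o_p(R^{-1/4})$. For every integer $p\ge1$ we have $\exp(-cu_t)\le C_p\chi_t^p$, so the sum of $\exp(-cu_t(\epsilon_t))$ over them is $o_p(R^{-p/4})$.

If $R\ge N^\kappa$, then $R$ exceeds a positive power of $T$. As $\gamma_t\le T^{1/3}$, a large $p$ gives \eqref{eq:disc}. If $R<N^\kappa$, the exceptional times with $\gamma_t\le N^\alpha$ contribute $o_p(N^{k\alpha})$. For the others, on the event $\|x\|\le LT^{-1/2}$ use
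\[
u_t(\epsilon_t)\ge\big(|\epsilon_t|/(\bar a\gamma_t)-CLR\big)^+ .
\]
The right side does not involve $x$. Taking expectations with the original density $h_t$ and using \eqref{eq:big} bounds their contribution by $O_p(RN^{1/2-3\kappa})$. This proves \eqref{eq:disc}.

\textit{Step 3: reduction to a martingale.} In the filtration of the setting, the following is a martingale sum:
\[
\widetilde Z(\lambda)=N^{-1/2}\sum_{t\in\mathcal T:\ \gamma_t\le N^\alpha}\Big\{\one\{t\text{ not exceptional}\}X_t(\epsilon_t;\lambda)-\int X_t\bar q_t\Big\}.
\]
Its increments are $O(N^{-2\kappa})$. In (II), the Cauchy--Schwarz inequality, \eqref{eq:q} and \eqref{eq:env} give, uniformly in $\lambda$,
\begin{equation}\label{eq:comp}
\sum_t\int|X_t|\,|\bar q_t-h_t|\le3\Big(\sum_t\int X_t^2h_t/\chi_t\Big)^{1/2}\mathcal E^{1/2}=o_p(\sqrt N).
\end{equation}
In (I) and (III) the left side is zero. By \eqref{eq:env} and \eqref{eq:disc}--\eqref{eq:comp}, $\sup_{\mathcal C}|Z_{\mathcal T}-\widetilde Z|=o_p(1)$.

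\textit{Step 4: proof of (a) and (c).} Work on the event $\bar a\sum_{t\in\mathcal T}\gamma_t^{2k+1}\le LN$, which has probability at least $1-C/L$. Let $d'$ be the dimension of $\mathcal C$, and subdivide $\mathcal C$ dyadically.

At level $i$ there are $O(2^{id'})$ pairs of neighboring grid points. By \eqref{eq:incr}, the increment of $\widetilde Z$ across such a pair has predictable variation at most $CL2^{-i/2}$. By (F2), outside an event of probability $2^{-i}$, all these increments are at most
\[
C\big(\sqrt{Li}\,2^{-i/4}+iN^{-2\kappa}\big).
\]
The sum of these bounds over $i_0\le i\le\lceil\log_2N\rceil$ is $O(\sqrt{Li_0}\,2^{-i_0/4})+o(1)$.

For each of the $O(N^{d'})$ cells at the last level, sum $O_t(\epsilon_t)$ over the times not discarded. The summands are $O(N^{1/2-2\kappa})$, and the compensator is at most $CL\log N$ by \eqref{eq:osc}. By (F2) and a union bound, the largest of these sums is $O_p(N^{1/2-2\kappa}\log N)$. So $\widetilde Z$ oscillates by $o_p(1)$ within the last cells. Letting $i_0$ and then $L$ grow proves (a). The same cell bound, with \eqref{eq:env} and \eqref{eq:disc}, proves (c).

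\textit{Step 5: proof of (b).} In (III) the predictable variation of $\widetilde Z$ is $O_p(j/T)=o_p(1)$ by \eqref{eq:env}.

Consider (I) and (II). The squared conditional means are negligible by dominated convergence, because $a^{-1}(\int X_t\bar q_t)^2\le C\min\{a\gamma_t^4,\gamma_t^{2k+1}\}$. In the second moments we may replace $\bar q_t$ by $h_t$, by \eqref{eq:comp} and the bound $|X_t|\le\sqrt N$ for $\gamma_t\le N^\alpha$. Next,
\[
a^{-1}\int X_t^2h_t=w^2s\int K_N^2(z)\,h_t(\Delta_t+asz)\,dz .
\]
By \eqref{eq:grad}, (A3), dominated convergence and the ergodic theorem, the predictable variation therefore tends to $\sigma^2$. The Lindeberg condition is immediate, and (F3) applies.

In (I), the predictable covariation of $\widetilde Z$ with $T^{-1/2}\sum_t\psi_tg_t$ is at most $C(NT)^{-1/2}a\sum_t\gamma_t^3=O_p(\sqrt a)$. Independence follows from (F3) and (A4). In (II), the hypotheses of (F3) remain true after conditioning on any sequence of $\mathcal H_0$-events with probabilities bounded away from zero. As $\check\theta$ is $\mathcal H_0$-measurable, independence follows there too.
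\end{proof}

\subsection{Comparison of the estimator with its randomized version}

In this subsection $R\to\infty$. By \eqref{eq:scales} we can choose $L=L_T\to\infty$ with $L\le\log T$ and $L^2+Lj/\sqrt T=o(\ell)$. Let $\mathcal B=\{\|\theta\|\le LT^{-1/2}\}$ and
\begin{align*}
H&=\sum_{t\le T_0}G_t\one\{|\epsilon_t|\le LG_tT^{-1/2}\}+\sup_{\theta\in\mathcal B}\Big\|\sum_{t\le T_0}\psi_t\nabla^2f_t(\beta^o+\theta)\Big\|,\\
Q(\theta)&=\sum_{t\le T_0}\rho_\tau(\epsilon_t-\Delta_t(\theta))+\tfrac12H\|\theta\|^2,\qquad
S(\theta)=\sum_{t\le T_0}g_t(\theta)\big(\one\{\epsilon_t\le\Delta_t(\theta)\}-\tau\big).
\end{align*}
We have $H=O_p(L\sqrt T)$. For the first term of $H$ this follows from the boundedness of $h_t$. For the second, the sum is a martingale at $\theta=0$, and the third derivatives bound its variation over $\mathcal B$. So $\frac12H\|\theta\|^2$ has gradient $O_p(L^2)=o_p(\ell)$ on $\mathcal B$.

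The function $Q$ is convex on $\mathcal B$. Indeed, $\rho_\tau(\epsilon_t-\Delta)+\psi_t\Delta$ is the maximum of two affine functions of $\Delta$ with slopes in $[-1,1]$. At $\Delta=\Delta_t(\theta)$ it becomes convex in $\theta$ once $\frac12G_t\|\theta\|^2$ is added, and it is constant on $\mathcal B$ unless $|\epsilon_t|\le LG_tT^{-1/2}$. The second term of $H$ covers the remaining function $-\sum_t\psi_t\Delta_t(\theta)$.

\begin{lemma}\label{lem:quad}
Let $\mathcal Q_r(x,v)=\{Q(x+rv)-Q(x)-rS(x)'v\}/(Tr^2)$. For $r\in\{r_1,r_2\}$, $\mathcal Q_r(\check\theta,v)\overset p\to\frac12v'Dv$ uniformly on compact sets. Moreover
\[
S(\check\theta)=TD(\check\theta-\theta_0)+o_p(\sqrt j).
\]
\end{lemma}
\begin{proof}
Fix $v$. Put $\delta_t=\Delta_t(\check\theta+rv)-\Delta_t(\check\theta)$ and
\[
Y_t(e)=\int_0^{\delta_t}\big(\one\{e\le\Delta_t(\check\theta)+y\}-\one\{e\le\Delta_t(\check\theta)\}\big)\,dy .
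\]
By the identity of \citet{Knight} and Taylor's formula, the numerator of $\mathcal Q_r(\check\theta,v)$ is
\[
\sum_{t\le T_0}Y_t(\epsilon_t)+O_p(L\sqrt Tr^2+L^2r)=\sum_{t\le T_0}Y_t(\epsilon_t)+o_p(Tr^2).
\]
Here $0\le Y_t\le|\delta_t|\le Cr\gamma_t$, $\int Y_t\,de=\delta_t^2/2$ and $\int Y_t^2\,de=|\delta_t|^3/3$. By \eqref{eq:grad}, (A3) and the ergodic theorem,
\[
\sum_t\int Y_th_t=Tr^2\big(\tfrac12v'Dv+o_p(1)\big),\qquad\sum_t\int Y_t^2h_t=O_p(Tr^3).
\]

Let $\mathcal E_r=\sum_t\int_{\{Y_t>0\}}\eta_t$. By Lemma~\ref{lem:entropy}, $\mathcal E_{r_1}\le C\mathcal E=o_p(1)$ and $\mathcal E_{r_2}=O_p(\log T)$. By (F1) and \eqref{eq:q}, the sum of $Y_t(\epsilon_t)$ over nonexceptional times differs from $\sum_t\int Y_th_t$ by $O_p(\sqrt{Tr^3})(1+\mathcal E_r^{1/2})$. This is $o_p(Tr^2)$ by \eqref{eq:scales}.

The number of exceptional times with $Y_t(\epsilon_t)>0$ has compensator at most $4\mathcal E_r$. For $r=r_1$ there are w.h.p.\ none. For $r=r_2$ there are $O_p(\log T)$, and w.h.p.\ each satisfies $|\epsilon_t|\le2L\gamma_tT^{-1/2}$. The expected number of all times with this property and with $\gamma_t>y$ is at most $CL\sqrt T\,y^{1-m}$. So the exceptional times contribute
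\[
O_p\big(r_2(L\sqrt T)^{1/(m-1)}\log T\big)=o_p(Tr_2^2),
\]
by \eqref{eq:scales} and $m>3$. The first assertion now follows from (F4).

By (A4), w.h.p.\ $H\wh\theta_0$ is a subgradient of $Q$ at $\wh\theta_0$. Also $\wh\theta_0=\check\theta+r_2(-\zeta+o_p(1))$. So (F4) gives $\{H\wh\theta_0-S(\check\theta)\}/(Tr_2)=-D\zeta+o_p(1)$. Since $Tr_2=\sqrt j$ and $H\wh\theta_0=o_p(\sqrt j)$, the second assertion follows.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $\theta^\sharp=\wh\theta+r_1\omega$, where $\omega$ is uniform on the unit ball and independent of everything else. Let $\pi^\sharp$ and $\check\pi$ be the densities of $\theta^\sharp$ and $\check\theta$ given $\F_{T_0}$. Then $\E\int|\pi^\sharp-\check\pi|\to0$.
\end{lemma}
\begin{proof}
Let $M=\sum_{t>T_0}\psi_tg_t$. On $\mathcal B$, the function $\sum_{t>T_0}\rho_\tau(\epsilon_t-\Delta_t(\theta))+M'\theta$ is Lipschitz with constant at most
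\[
\sum_{t>T_0}G_t\big(LT^{-1/2}+\one\{|\epsilon_t|\le LG_tT^{-1/2}\}\big)=O_p(Lj/\sqrt T)=o_p(\ell).
\]
So w.h.p.\ $\wh\theta$ is an interior local minimizer of $Q(\theta)-M'\theta$ plus a function with Lipschitz constant $o_p(\ell)$. Comparing directional derivatives shows that $Q$ has a subgradient $\wh p$ at $\wh\theta$ with $\wh p-M=o_p(\ell)$. By Lemma~\ref{lem:gauss} and stationarity, there is $W\sim N(0,jA)$, independent of $\F_{T_0}$, with $\wh p-W=o_p(\ell)$.

Fix a small $\varepsilon>0$. Let $\mathcal A$ be the event that $\wh\theta$ minimizes $Q(\theta)-\wh p\,'\theta$ over $\mathcal B$ and $\|\wh p-W\|\le\varepsilon^3\ell$. Then $P(\mathcal A)\to1$. Call $x$ \textit{good} if the ball of radius $r_1$ about $x$ lies in $\mathcal B$ and
\begin{gather*}
\sup_{\|v\|\le1}\big|\mathcal Q_{r_1}(x,v)-\tfrac12v'Dv\big|\le\varepsilon^3,\\
\|S(x)-TD(x-\theta_0)\|\le\varepsilon^2\sqrt j,\qquad\|x-\theta_0\|\le r_2/\varepsilon .
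\end{gather*}
The good set is determined by $\F_{T_0}$. By Lemma~\ref{lem:quad}, $P(\check\theta\text{ is not good})\le C\varepsilon+o(1)$.

Let $E_x=\{S(x)+\ell Dv:\|v\|\le1-\varepsilon\}$. We claim:
\begin{quote}
$(*)$ If $x$ is good and $p$ is within $\varepsilon^3\ell$ of $E_x$, then every minimizer of $Q(\theta)-p'\theta$ over $\mathcal B$ is within $r_1$ of $x$.
\end{quote}
To prove this, let $\|p-S(x)-\ell Dv_0\|\le\varepsilon^3\ell$ with $\|v_0\|\le1-\varepsilon$. Put $\theta=x+r_1v$ and divide the objective by $Tr_1^2$. Up to an additive constant, it is within $2\varepsilon^3$ of $\frac12(v-v_0)'D(v-v_0)$ on the unit ball. For small $\varepsilon$ it is thus strictly larger on the unit sphere than at $v_0$. Convexity gives $(*)$.

Let $\mathsf v$ be the volume of a ball of radius $r_1$. Since $\pi^\sharp(x)=P(\|\wh\theta-x\|\le r_1\mid\F_{T_0})/\mathsf v$, claim $(*)$ gives, for good $x$,
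\begin{equation}\label{eq:lower}
\pi^\sharp(x)\ge\frac{P(W\in E_x\mid\F_{T_0})}{\mathsf v}-\frac{P(W\in E_x,\ \mathcal A^c\mid\F_{T_0})}{\mathsf v}.
\end{equation}
By $(*)$ with $p=W$, the good points $x$ with $W\in E_x$ all lie in one ball of radius $r_1$. So the integral of the last term over the good set is at most $P(\mathcal A^c\mid\F_{T_0})$.

For the first term, let $\varphi$ be the $N(0,jA)$ density and $y=TD(x-\theta_0)$. Since $D\Sigma D=A$, we have $\check\pi(x)=T^d\det(D)\varphi(y)$. For good $x$, $\|y\|\le C\sqrt j/\varepsilon$, and every point of $E_x$ is within $\varepsilon^2\sqrt j+C\ell$ of $y$. As $\ell=o(\sqrt j)$, it follows that $\varphi\ge(1-C\varepsilon)\varphi(y)$ on $E_x$ for large $T$. The volume of $E_x$ is $(1-\varepsilon)^dT^d\det(D)\mathsf v$. So the first term in \eqref{eq:lower} is at least $(1-C\varepsilon)\check\pi(x)$.

Together these bounds give $\E\int(\check\pi-\pi^\sharp)^+\le C\varepsilon+o(1)$. Both functions are probability densities and $\varepsilon$ is arbitrary, so the lemma follows.
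\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $Z=Z_{\{1,\dots,T\}}$. When $R\to\infty$, Lemma~\ref{lem:tv} allows us to replace $\check\theta$ by $\theta^\sharp$ in any event determined by $\check\theta$ and $\F_{T_0}$, changing its probability by $o(1)$. In particular, the conclusions of Lemma~\ref{lem:process} for setting (II) hold with $\theta^\sharp$ in place of $\check\theta$, and
\begin{equation}\label{eq:near}
\|\wh\theta-\theta^\sharp\|\le r_1=o(a),\qquad\wh\theta-\theta_0=O_p(r_2).
\end{equation}

\textit{Step 1: the leading term.} We show that
\begin{equation}\label{eq:lead}
\big(\sqrt T\wh\theta,\ Z(\wh\theta,\wh V)\big)\Rightarrow N(0,\Sigma)\otimes N(0,\sigma^2).
\end{equation}
Suppose $R$ is bounded. Partition a large cube into small cubes with centers $\vartheta_i$. When $\sqrt T\wh\theta$ falls in the $i$-th cube, Lemma~\ref{lem:process}(a) lets us replace $Z(\wh\theta,\wh V)$ by $Z(T^{-1/2}\vartheta_i,V)$, with an error that vanishes in probability as $T\to\infty$ and then the mesh tends to zero. By part (b), each of these finitely many variables is asymptotically $N(0,\sigma^2)$ and independent of $\sqrt T\wh\theta$. This gives \eqref{eq:lead}.

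Suppose $R\to\infty$. By \eqref{eq:near} and setting (III), the times after $T_0$ contribute $o_p(1)$. By \eqref{eq:near} and equicontinuity about $\theta^\sharp$, the other times contribute $Z_{\{1,\dots,T_0\}}(\theta^\sharp,V)+o_p(1)$. Also $\sqrt T(\wh\theta-\theta^\sharp)\to0$. So \eqref{eq:lead} follows from part (b) for setting (II).

In both cases part (c) likewise gives
\begin{equation}\label{eq:small}
\max_{t\le T}|X_t(\epsilon_t;\wh\theta,\wh V)|+\sum_{t\le T}\gamma_t^k\one\{|\wh\epsilon_t|\le C_1a\gamma_t/N\}=O_p(N^{1/2-\kappa}).
\end{equation}

\textit{Step 2: the smallest untrimmed residual.} We show that
\begin{equation}\label{eq:gap}
\text{w.h.p., at most $d$ residuals satisfy }|\wh\epsilon_t|\le aN^{-16(d+1)}.
\end{equation}
Suppose $N\ge T^{1/8}$, and let $\delta=T^{-2d-2}$. Cover $\{\|\theta\|\le T^{-2/5}\}$ by a net of mesh $\delta/T$. If $d+1$ absolute residuals are at most $\delta$ at some $\theta$, they are at most $2\delta$ at a net point. By successive conditioning and a union bound, this has probability at most
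\[
C(T/\delta)^d\,T^{d+1}\delta^{d+1}=C/T .
\]
This proves \eqref{eq:gap} in this case.

Suppose $N<T^{1/8}$. Then $R>T^{3/8}$, and $jr_2\to0$ by \eqref{eq:scales}. So for every constant $C_2$, w.h.p.\ no $t>T_0$ has $|\epsilon_t-\Delta_t(\theta_0)|\le C_2r_2\gamma_t$. By \eqref{eq:near}, w.h.p.\ all times after $T_0$ have $|\wh\epsilon_t|>a$.

For $t\le T_0$ consider the ball $\|\theta-\check\theta\|\le a$. A time whose absolute residual is at most $a$ somewhere in this ball has $\chi_t(\epsilon_t)\ge c$. By Step~2 of Lemma~\ref{lem:process}, w.h.p.\ all such times are nonexceptional and have $\gamma_t\le N$. Let $\delta=N^{-2d-2}$ and take an $\mathcal H_0$-measurable net of the ball with mesh $a\delta/(2N)$. Repeat the union bound in the filtration $\mathcal H_t$, with the bounded subdensities $\bar q_t$. The probability that $d+1$ nonexceptional times with $\gamma_t\le N$ have absolute residuals at most $a\delta$ at a common point of the ball is at most
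\[
C(N/\delta)^d\,T^{d+1}(a\delta)^{d+1}=C/N .
\]
So w.h.p.\ no point of the ball has $d+1$ absolute residuals at most $a\delta$ among the times $t\le T_0$. Replace $\check\theta$ by $\theta^\sharp$. The ball then contains $\wh\theta$, which proves \eqref{eq:gap}.

\textit{Step 3: conclusion.} The sums $N\tr(\Lambda\wh D_T)$ and $\sum_tX_t(\epsilon_t;\wh\theta,\wh V)$ differ in two ways. First, $d$ terms are trimmed, and these are bounded by \eqref{eq:small}. Second, $K$ differs from $K_N$, but only at times with $|\wh\epsilon_t|\le C_1a\gamma_t/N$. By \eqref{eq:small}, such times have $\gamma_t\le N$ w.h.p. By \eqref{eq:gap} and (A5), the kernel is then $O(\log N)$ at the untrimmed ones. Hence the two sums differ by $O_p(N^{1/2-\kappa}\log N)=o_p(\sqrt N)$. For bounded $K$ the same bound holds without trimming.

Finally, by (A3), $\E G_t^3<\infty$ and $\int(K-K_N)=O(N^{-1}\log N)$,
\begin{align*}
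\frac1N\sum_t\int X_t(e;\wh\theta,\wh V)h_t(e)\,de
&=\frac1T\sum_t\wh g_t'\Lambda\wh g_t\int K_N(z)\,h_t\big(\Delta_t(\wh\theta)+a\wh s_tz\big)\,dz\\
&=\tr(\Lambda\bar D_T^K)+O_p(T^{-1/2}+N^{-1}\log N).
\end{align*}
The remainder is $o_p(N^{-1/2})$. Therefore
\[
\sqrt N\tr\{\Lambda(\wh D_T-\bar D_T^K)\}=Z(\wh\theta,\wh V)+o_p(1).
\]
The theorem follows from \eqref{eq:lead} and the Cram\'er--Wold device.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:arb}}

\begin{proof}
Theorem~\ref{thm:main} gives $\wh\Sigma\overset p\to\Sigma$. This proves the statement on Wald tests. By induction it also shows that every updated estimator satisfies (A5) with $V=\Sigma$. For $a=T^{-1/2}$ we have $Ta^3\to0$, so we may center at $\bar D_T$.

The kernel $K^{arb}$ is the mixture of the uniform densities on $[-|z|,|z|]$ over a standard normal $z$. With $z_1,z_2$ independent standard normal, polar coordinates give
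\[
\int(K^{arb})^2=\E\frac1{2\max(|z_1|,|z_2|)}=\frac12\sqrt{\frac\pi2}\cdot\frac4\pi\int_0^{\pi/4}\frac{dx}{\cos x}=\sqrt{\frac2\pi}\log(1+\sqrt2).
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sim}}

\begin{proof}
Condition on the data. Put $\wh u_t=\wh\epsilon_t/(a\wh s_t)$ and $z_{ti}=\wh g_t'\xi_i/\wh s_t$, which is standard normal. The $i$-th summand of \eqref{eq:sim} is nonnegative and at most $\one\{|\wh u_t|\le|z_{ti}|\}/(a\wh s_t|z_{ti}|)$. The conditional mean of $\wh D_T^{(n)}$ is $\wh D_T$. Let $\delta=\max\{n^{-1/3},N^{-3/4}\}$, and split $\wh D_T^{(n)}$ according to whether $|z_{ti}|\le\delta$. The sums below run over untrimmed times.

The part with $|z_{ti}|\le\delta$ is positive semidefinite, and the conditional mean of its trace is at most
\[
\frac CN\sum_t\frac{\|\wh g_t\|^2}{\wh s_t}\log^+\frac\delta{|\wh u_t|}=O_p(\delta).
\]
The last step is Theorem~\ref{thm:main} for the kernel $\frac12\log^+(1/|z|)$ and the bandwidth order $a\delta$. It applies because $Ta\delta\ge N^{1/4}\to\infty$.

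The other part is an average of $n$ conditionally independent matrices. By Minkowski's inequality, each has conditional $L^2$ norm at most
\[
\frac C{N\sqrt\delta}\sum_t\frac{\|\wh g_t\|^2}{\wh s_t}\exp(-\wh u_t^2/4)=O_p(\delta^{-1/2}),
\]
by Theorem~\ref{thm:main} for a Gaussian kernel. Hence $\wh D_T^{(n)}-\wh D_T=O_p(\delta+(n\delta)^{-1/2})=O_p(\delta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Pass to a subsequence along which $Ta\to c\in[0,\infty)$. Given $\wh\beta$, the observations below and above it form two independent samples from the corresponding truncated distributions. Their densities are w.h.p.\ bounded by a constant.

Suppose $c>0$, and choose $z_0>0$ with $K(z_0)>0$. The number of residuals in $(0,az_0]$ is conditionally binomial and converges to a Poisson variable with mean $cz_0h(0)>0$. Each such residual adds at least $K(z_0)/(Ta)$ to $\wh D_T$. So $P(\wh D_T\ge2D)$ stays bounded away from zero.

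Suppose $c=0$. The probability that some untrimmed residual has absolute value at most $(a/T)^{1/2}$ is $O(\sqrt{Ta})+o(1)$. The larger residuals contribute a conditional mean of at most $C\int_{|z|>(Ta)^{-1/2}}K\to0$. So $\wh D_T\overset p\to0\ne D$.
\end{proof}

\end{appendices}
\end{document}
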